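# THE COST OF CHOOSING THE TRANSLATIONS IN REGRESSION FOR RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: primary: 62M40; secondary: 62G08, 62M20.
Keywords and phrases: random field, regression estimation, order identification, oracle inequality, minimax rate.

## ABSTRACT

A bounded function of a stationary random field on $Z^N$ is to be predicted at one site, in mean square. One realization is observed on a surrounding cube whose volume is of order $\hat n$. We determine the cost of letting the data choose among $K$ prediction rules, each reading the field at its own $\ell$ translations of the site. For $\ell\ge 3^N-1$, the worst-case cost has exact order $\min(1,\ell\log K/\hat n)$. The factor $\ell$ has no counterpart in forecasting. The upper bound requires no mixing condition, and the lower bound already holds for 1-dependent fields when $\ell$ is less than half the side of the cube.

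For bounded fields, one predictor then attains the usual nonparametric rate relative to every set of translations with a Hölder regression function. Noise lowers the cost. If values are missing at random at a known rate and the rules share their translations, the factor $\ell$ is replaced by its square root, up to a logarithm. This logarithm is necessary when $\ell\log K\le\hat n^{1-\epsilon}$.

## 1 Introduction

When one value of a random field is unavailable, it is natural to predict it by regression on surrounding sites. One must first decide which sites to use. Carbon, Francq and Tran (2007) obtained uniform rates for the kernel estimator of such a regression under mixing conditions, with the sites specified by $\ell$ given translations; see also Hallin, Lu and Tran (2004). They compared the choice of the translations to order identification for ARMA series and left it open. We solve this problem for bounded responses and mean squared prediction error, without any mixing condition.

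Let $\{X_j\}$, $j\in Z^N$, be a random field with values in $R^d$, and let $\varphi$ map $R^d$ to $[0,1]$. Write $\|\cdot\|$ for the maximum norm and $|S|$ for the cardinality of $S$. For $n\ge3$ put $\hat n=n^N$ and

$$B_n=\{t\in Z^N:0<\|t\|\le n\},\qquad I_n=\{1,\dots,n\}^N,\qquad \mathcal I_n=\{1-n,\dots,2n\}^N .$$

We observe $X_j$ for $j\in B_{2n}$ and wish to predict $\varphi(X_0)$. A *predictor* $\hat r$ is a universally measurable function of the observations with values in $[0,1]$. Its risk is

$$R(\hat r)=E\{\varphi(X_0)-\hat r\}^2 .$$

A *rule* is a Borel function $g$ of $X_S=(X_t)_{t\in S}$ with values in $[0,1]$, where $S=S_g\subset B_n$ is a nonempty set of translations. Its *order* is $\ell(g)=|S_g|$. Denote

$$r_S=E\{\varphi(X_0)\mid X_S\},\qquad r_\infty=E\{\varphi(X_0)\mid X_j,\ j\ne0\}.$$

With independent observations, the best of $K$ rules can be matched at a cost of order $\log K/\hat n$ (Tsybakov (2003), Catoni (2004)). The same upper bound holds for any stationary field if all translations point into the lexicographic past. The sites can then be visited in order, and sequential exponential weighting applies (Cesa-Bianchi and Lugosi (2006)).

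With surrounding sites there is no such order. Each value is the response at one site and a regressor at $\ell$ others, so the value to be predicted is itself needed to assess the rules. We show that in the worst case this multiplies the cost by exactly $\ell$. In particular, choosing $\ell$ translations for a known function can cost $\ell^2\log\hat n/\hat n$, whereas choosing $\ell$ lags for forecasting costs at most a multiple of $\ell\log\hat n/\hat n$.

Earlier work on the choice of sites assumes more structure. Cheng and Tong (1992) treat mixing time series. Csiszár and Talata (2006) identify the neighborhood of a positive Markov field with finitely many states. Verzelen (2010) proves oracle inequalities for Gaussian fields, and Lerasle and Takahashi (2011) do so for independent copies of a discrete field. The closest work without stochastic assumptions on the signal concerns universal denoising (Weissman et al. (2005)). There Ordentlich (2013) showed that, under binary symmetric noise, the better of two arbitrary denoisers can be matched asymptotically.

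Section 2 gives the assumptions and the main results. Section 3 contains the lemmas behind the predictor and the lower bounds. The oracle inequality and its optimality are proved in Section 4. Section 5 treats nonparametric regression, identification and noisy observations.

## 2 Assumptions and main results

The letters $c$ and $C$ denote positive constants which depend only on $N$ unless otherwise stated. We write $a\asymp b$ when $cb\le a\le Cb$. Throughout, $K\ge2$.

**Assumption 1.** The field is strictly stationary, and $\varphi$ is a Borel function with values in $[0,1]$.

For an array $x=(x_j)_{j\in\mathcal I_n}$ and a rule $g$, define

$$g_i(x)=g\big((x_{i+t})_{t\in S_g}\big),\qquad L_g(x)=\sum_{i\in I_n}\{\varphi(x_i)-g_i(x)\}^2 .$$

Let $\mathcal G$ be a finite or countable family of rules of order at most $J$. Choose weights $\pi_g>0$ with $\sum_g\pi_g\le1$, and numbers $a_1\ge\dots\ge a_J>0$ with $\sum_m a_m\le1$. Put

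$$\operatorname{pen}(g)=\frac{24}{a_{\ell(g)}}\log\frac1{\pi_g}+24\sum_{h\in\mathcal G}\frac{\pi_h}{a_{\ell(h)}}. \tag{2.1}$$

**Theorem 2.1.** *Let $\varphi$ be Borel with values in $[0,1]$.*

*(i) There are functions $\hat y_i(x)\in[0,1]$, $i\in I_n$, with $\hat y_i$ not depending on $x_i$, such that for every array $x$ and every $g\in\mathcal G$,*

$$\sum_{i\in I_n}\{\varphi(x_i)-\hat y_i(x)\}^2\le L_g(x)+\operatorname{pen}(g).$$

*(ii) There is a predictor $\hat r_n$ such that, for every field satisfying Assumption 1,*

$$R(\hat r_n)\le\inf_{g\in\mathcal G}\{R(g)+\operatorname{pen}(g)/\hat n\}.$$

For $K$ rules of order at most $\ell$, the choice $J=\ell$, $a_m=1/\ell$, $\pi_g=1/K$ gives

$$R(\hat r_n)\le\min_gR(g)+24\,\ell\,(1+\log K)/\hat n. \tag{2.2}$$

No bound on the order is needed if $a_m$ is taken proportional to $1/\{m\log^2(m+1)\}$.

To see whether (2.2) can be improved, define the *cost* of a finite family $\mathcal G$ over a class $\mathcal P$ of fields by

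$$\mathcal C(\mathcal G,\mathcal P)=\inf_{\hat r}\ \sup_{X\in\mathcal P}\Big\{R(\hat r)-\min_{g\in\mathcal G}R(g)\Big\}.$$

Let $\mathcal P_s$ be the class of all stationary fields. Let $\mathcal P_1\subset\mathcal P_s$ consist of the 1-dependent fields, for which sets of sites at Euclidean distance greater than 1 are independent.

**Theorem 2.2.** *In (i) and (ii), the supremum is over $\varphi$ as in Assumption 1 and over families of at most $K$ rules of order at most $\ell$.*

*(i) If $3^N-1\le\ell\le|B_n|$, then*

$$\sup\mathcal C(\mathcal G,\mathcal P_s)\asymp\min\{1,\ \ell\log K/\hat n\}.$$

*(ii) If $2\le\ell\le2n$, then $\sup\mathcal C(\mathcal G,\mathcal P_1)$ has the same order.*

*(iii) Let $2\cdot3^N\le\ell\le\hat n$. For a Borel function $f:R^{\ell d}\to[0,1]$, let $\mathcal G_f$ consist of the rules $f(X_{t_1},\dots,X_{t_\ell})$ with distinct $t_1,\dots,t_\ell\in B_n$. Then*

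$$\sup_{\varphi,f}\mathcal C(\mathcal G_f,\mathcal P_s)\asymp\min\{1,\ \ell^2\log\hat n/\hat n\}.$$

Thus, in the range of (ii), assuming a mixing rate cannot reduce the worst-case cost.

We next let both the translations and the regression function be unknown. The second assumption below is used only for identification.

**Assumption 2.** $X_0$ takes values in $[0,1]^d$.

**Assumption 3.** The field is ergodic, and for every finite $S$ the law of $X_S$ has support $[0,1]^{|S|d}$. Moreover $r_\infty=f^*(X_{S^*})$ a.s., where $S^*\subset Z^N\setminus\{0\}$ is finite and $f^*$ is a Hölder continuous function which depends on each site of $S^*$.

**Theorem 2.3.** *There are predictors $\hat r_n$, and sets $\hat S_n$ computed from $X_{\mathcal I_n}$, whose construction depends only on $n,N,d,\varphi$, with the following properties under Assumptions 1 and 2.*

*(i) Let $S\subset B_n$ have $\ell\ge1$ elements. Suppose $r_S$ is given by a function on $R^{\ell d}$ whose Hölder norm of order $\beta>0$ is at most $H_0$. Then*

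$$E(\hat r_n-r_\infty)^2\le E(r_S-r_\infty)^2+C\,\hat n^{-2\beta/(2\beta+\ell d)},$$

*where $C$ depends only on $N,d,\ell,\beta,H_0$.*

*(ii) With no smoothness assumption, $E(\hat r_n-r_\infty)^2\to0$.*

*(iii) If Assumption 3 also holds, then almost surely $\hat S_n=S^*$ for all large $n$.*

The rate in (i) is the one which Stone (1982) showed to be optimal for independent observations with known regressors.

Finally we consider noisy observations. In both assumptions below the law of the noise is known and the law of the signal is not.

**Assumption 4.** The field is obtained from a stationary signal $\{Z_j\}$ by replacing each value, independently and with probability $\eta\in(0,1/2]$, by a fixed point $*$ which the signal never takes.

**Assumption 5.** Given a stationary signal $\{Z_j\}$, the $X_j$ are independent with laws $\Pi(Z_j,\cdot)$. These laws are dominated by one probability measure, and $\Pi(z,\cdot)\ge\eta\nu$ for all $z$, where $0<\eta<1$ and $\nu$ is a probability measure.

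Assumption 5 covers Gaussian errors on a bounded signal, and missing values for a signal with finitely many states.

**Theorem 2.4.** *Let $\varphi$ be as in Assumption 1.*

*(i) Let $\mathcal P$ be the class of fields satisfying Assumption 4. For any $K$ rules whose translations all lie in one set of $\ell$ elements,*

$$\mathcal C(\mathcal G,\mathcal P)\le C\min\Big\{\ell,\ \sqrt{\ell\log\hat n/\eta}\Big\}\frac{\log K}{\hat n}.$$

*If $\ell\ge3^N-1$ and $\ell\log K\le\hat n^{1-\epsilon}$ with $0<\epsilon<1$, the reverse inequality holds for some $\varphi$ and some such family, with a constant depending on $N$ and $\epsilon$.*

*(ii) Let $\mathcal P$ be the class of fields satisfying Assumption 5 for a given $\Pi$. For any $K$ rules, of any orders,*

$$\mathcal C(\mathcal G,\mathcal P)\le C\min\Big\{1,\ \frac{\log K}{\sqrt{\eta\hat n}}\Big\}.$$

*For $\eta\le1/2$, the reverse inequality holds for some $\varphi$, $\Pi$ and $\mathcal G$.*

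Without noise, Theorem 2.2 shows that the better of two rules using all of $B_n$ cannot in general be matched. Under Assumption 5 it can, at rate $\hat n^{-1/2}$.

Part (ii) also applies to nonlinear moving averages, whose regression need not have finite order. Let $Z_j=F(\xi_{j+t},t\in T)$, with $F$ and the finite set $T$ known, and with the $\xi_j$ i.i.d. on a known finite set. Take as rules the regressions $r_{B_n}$ for a grid of laws of $\xi_0$ with mesh $\hat n^{-2}$. Moving to the nearest grid point changes the risk of any rule by $O(1/\hat n)$. Hence, under Assumption 5, one predictor has risk at most $R(r_{B_n})+O(\log\hat n/\sqrt{\hat n})$, uniformly in the law of $\xi_0$.

We do not know whether the upper bound in Theorem 2.4(i) remains true when each rule has its own $\ell$ translations. No claim is made about computational efficiency.

## 3 Preliminary lemmas

The first lemma passes from an average over sites to a fixed site.

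**Lemma 3.1.** *For $i\in I_n$, let $\hat y_i$ be a universally measurable $[0,1]$-valued function of $x_j$, $j\in\mathcal I_n\setminus\{i\}$. There is a predictor $\hat r$ such that, under Assumption 1, for every rule $g$,*

$$\hat n\{R(\hat r)-R(g)\}\le E\Big[\sum_{i\in I_n}\{\varphi(X_i)-\hat y_i(X)\}^2-L_g(X)\Big].$$

**Proof.** Let $\hat r$ be the average over $i\in I_n$ of $\hat y_i$ evaluated at the array $(X_{j-i})_{j\in\mathcal I_n}$. Only sites of $B_{2n}$ are used. Apply convexity and stationarity. □

We now define weights on $\mathcal G$. They are exponential weights whose temperature depends on the order, nested as in the logit model of McFadden (1978). Put $\lambda_m=a_m/24$, $\lambda_{J+1}=0$ and $\delta_m=\lambda_m-\lambda_{m+1}\ge0$. Then

$$\sum_m m\,\delta_m\le1/24. \tag{3.1}$$

Let $\mathcal G_m$ be the set of rules of order at most $m$. From now on $m$ runs from the least order $m_0$ present in $\mathcal G$ to $J$. Given a bounded real family $L=(L_g)$, set $\Phi_{m_0-1}=+\infty$ and define $\Phi_m$ by

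$$e^{-\lambda_m\Phi_m}=e^{-\lambda_m\Phi_{m-1}}+\sum_{\ell(g)=m}\pi_ge^{-\lambda_mL_g}. \tag{3.2}$$

Put $p_m=e^{-\lambda_m(\Phi_{m-1}-\Phi_m)}$ and, for $\ell(g)=m$, $q_g=\pi_ge^{-\lambda_m(L_g-\Phi_m)}$. These numbers sum to one. Let $w^m$ be the probability on $\mathcal G_m$ which equals $p_mw^{m-1}$ on $\mathcal G_{m-1}$ and gives mass $q_g$ to each rule of order $m$. Denote

$$w=w^J,\qquad W_m=w(\mathcal G_m),\qquad \omega^m_{gh}=w_gw_h/W_m .$$

Thus $w^m=w/W_m$ on $\mathcal G_m$. We write $\langle w,f\rangle=\sum_gw_gf_g$.

**Lemma 3.2.** *(i) For every $g$, $\langle w,L\rangle\le L_g+\operatorname{pen}(g)$.*

*(ii) Let $D$ and $f$ be bounded families. Along the path $L+sD$,*

$$\frac{d}{ds}\log w_g=-\sum_{m\ge\ell(g)}\delta_m\big(D_g-\langle w^m,D\rangle\big), \tag{3.3}$$

$$\frac d{ds}\langle w,f\rangle=-\frac12\sum_m\delta_m\sum_{g,h\in\mathcal G_m}\omega^m_{gh}(f_g-f_h)(D_g-D_h). \tag{3.4}$$

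**Proof.** (i) Put $e_m=\langle w^m,L\rangle-\Phi_m$ and $e_{m_0-1}=0$. Using $\log u\le u-1$,

$$e_m=p_me_{m-1}+\frac1{\lambda_m}\Big\{p_m\log\frac1{p_m}+\sum_{\ell(h)=m}q_h\log\frac{\pi_h}{q_h}\Big\}\le p_me_{m-1}+\frac1{\lambda_m}\sum_{\ell(h)=m}\pi_h .$$

By induction, $e_J\le\sum_h\pi_h/\lambda_{\ell(h)}$. By (3.2),

$$\Phi_J\le\Phi_{\ell(g)}\le L_g+\lambda_{\ell(g)}^{-1}\log(1/\pi_g).$$

Adding the two bounds proves (i).

(ii) Differentiating (3.2) gives $d\Phi_m/ds=\langle w^m,D\rangle$ by induction. Since $w_g=q_g\prod_{m>\ell(g)}p_m$,

$$\log w_g=\log\pi_g-\sum_{m\ge\ell(g)}\delta_m(L_g-\Phi_m).$$

This gives (3.3). Multiplying (3.3) by $w_gf_g$ and summing yields $-\sum_m\delta_mW_m\operatorname{cov}_{w^m}(f,D)$, which is (3.4). □

Now take $L=(L_g(x))$, and define for $i\in I_n$

$$\mu_i(x)=\sum_gw_g\,g_i(x),\qquad V(x)=\sum_{i\in I_n}\sum_gw_g\{g_i(x)-\mu_i(x)\}^2 .$$

The mixture $\mu_i$ cannot be used to predict $\varphi(x_i)$, because its weights depend on $x_i$. To measure this dependence, let $A_{gh}=\{0\}\cup S_g\cup S_h$ and

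$$b_i^{gh}(x)=\sum_{j\in I_n:\ i-j\in A_{gh}}|g_j(x)-h_j(x)|,$$

$$\rho_i(x)=2\sum_m\delta_m\sum_{g,h\in\mathcal G_m}\omega^m_{gh}\,|g_i(x)-h_i(x)|\,b_i^{gh}(x).$$

Comparing the rules in pairs is what allows them to have different translations.

**Lemma 3.3.** *(i) If $x$ and $x'$ differ only at $i\in I_n$, then*

$$|\mu_i(x)-\mu_i(x')|\le\rho_i(x)+\rho_i(x').$$

*(ii) For every $x$, $\sum_{i\in I_n}\rho_i(x)\le V(x)/2$.*

**Proof.** (i) Put $D_g=L_g(x')-L_g(x)$ and follow the path $L(x)+sD$, $0\le s\le1$. At most $\ell(g)+1$ terms of $L_g$ involve site $i$, so $|D_g|\le2m$ on $\mathcal G_m$. By (3.3) and (3.1), $|d\log w_g/ds|\le1/6$. Hence each $\omega^m_{gh}$ varies along the path by a factor at most $e^{1/2}<2$.

The $j$-th term of $L_g-L_h$ has absolute value at most $2|g_j-h_j|$. It involves site $i$ only if $i-j\in A_{gh}$. Therefore

$$|D_g-D_h|\le2b_i^{gh}(x)+2b_i^{gh}(x').$$

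Integrate (3.4) with $f_g=g_i(x)=g_i(x')$. In the part containing $b_i^{gh}(x)$, bound $\omega^m_{gh}$ by twice its value at $x$. In the other part, bound it by twice its value at $x'$.

(ii) For $g,h\in\mathcal G_m$ we have $|A_{gh}|\le3m$. Applying the Cauchy-Schwarz inequality for each element of $A_{gh}$,

$$\sum_i|g_i-h_i|\,b_i^{gh}\le3m\sum_i(g_i-h_i)^2 .$$

Moreover, for each $i$,

$$\sum_{g,h\in\mathcal G_m}\omega^m_{gh}(g_i-h_i)^2=2\min_{u}\sum_{g\in\mathcal G_m}w_g(g_i-u)^2\le2\sum_{g\in\mathcal G}w_g(g_i-\mu_i)^2 .$$

Thus $\sum_i\rho_i\le12V\sum_mm\delta_m\le V/2$. □

Most of the lower bounds use the following fields, which are built on a linear secret sharing scheme in the spirit of Shamir (1979). Fix an integer $b$ with $2\le b\le n+1$, and put $v=b^N$ and $Q=8^N\hat n/v$. Fix also positive integers $q,q',k$ and a number $0<\alpha\le1/k$. The parameter is $\theta=(\theta_1,\dots,\theta_k)$ with $\theta_a\in\mathbb F_2^{q'}$, and we set $\theta_0=0$.

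Tile $Z^N$ by a grid of cubes of side $b$ with a uniform random offset. At most $Q$ cubes meet $B_{2n}$. Each cube independently receives the following independent variables:

- a label $a\in\{0,\dots,k\}$, each nonzero value having probability $\alpha$;
- a uniform vector $u\in\mathbb F_2^q$;
- for each of its sites $j$, a uniform vector $\gamma_j=(\gamma'_j,\gamma''_j)\in\mathbb F_2^{q+q'}$.

Put $Y_j=\gamma'_j\cdot u+\gamma''_j\cdot\theta_a\in\{0,1\}$. The signal $Z_j$ records $Y_j$, the position of $j$ in its cube, the label of the cube and all the vectors $\gamma$ of the cube. It takes finitely many values, which we identify with points of $R^d$. Obtain $X$ by replacing each value by $*$, independently with probability $\eta\in[0,1/2]$. Set $\varphi(Z_j)=Y_j$ and $\varphi(*)=1/2$.

For each $\theta$ the field is stationary. Its regression $r_\infty$ depends only on the observed sites in the cube of the origin, and is constant if there are none. It is therefore a rule $g_\theta$ with translations $B_{b-1}$. There are $2^{kq'}$ parameters.

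**Lemma 3.4.** *Let $s$ be binomial with parameters $v-1$ and $1-\eta$, and put $\tau=E\min(1,2^{s+1-q})$. Take $\alpha=\min\{1/k,\,1/(2Q\tau)\}$. Then for every predictor $\hat r$,*

$$\max_\theta\{R_\theta(\hat r)-R_\theta(g_\theta)\}\ge\frac1{256}\,P(q\le s<q+q')\,\min\Big\{1,\frac k{2Q\tau}\Big\}.$$

**Proof.** The difference of risks equals $E_\theta(\hat r-g_\theta)^2$. Let $\theta$ be uniform. Let $\mathcal D$ be the $\sigma$-field generated by the offset, the labels, the vectors $\gamma$, and the values $X_j$, $j\ne0$, in the cubes meeting $B_{2n}$. Let $O$ be the set of observed sites other than $0$ in the cube of the origin, so that $|O|$ has the law of $s$. Consider the event $\mathcal E\in\mathcal D$ on which:

1. the cube of the origin has a label $a\ge1$;
2. the $\gamma'_j$, $j\in O$, span $\mathbb F_2^q$;
3. $\gamma_0$ is not in the span of the $\gamma_j$, $j\in O$;
4. in every other cube with label $a$ meeting $B_{2n}$, the $\gamma'_j$ of the observed sites are linearly independent.

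On $\mathcal E$, condition 2 allows $g_\theta$ to recover $u$, so $g_\theta=\eta/2+(1-\eta)Y_0$. By condition 4, the observed bits of the other cubes carry no information on $\theta_a$. Since $(u,\theta_a)$ is uniform, condition 3 then makes $Y_0$ a fair bit given $\mathcal D$. Hence

$$E(\hat r-g_\theta)^2\ge\tfrac14(1-\eta)^2P(\mathcal E)\ge P(\mathcal E)/16 .$$

Condition 1 has probability $k\alpha$. Given $q\le|O|<q+q'$, condition 2 has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. Condition 3 then has conditional probability at least $1/2$.

Any $s'$ independent uniform vectors of $\mathbb F_2^q$ are linearly dependent with probability at most $2^{s'-q}$. So condition 4 fails with conditional probability at most $Q\alpha\tau\le1/2$. Multiplying these bounds completes the proof. □

## 4 Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** Let $x^{i,z}$ be the array $x$ with $x_i$ replaced by $z$, and define

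$$\hat y_i(x)=\max\Big[0,\ \sup_{z\in R^d}\{\mu_i(x^{i,z})-\rho_i(x^{i,z})\}\Big].$$

This lies in $[0,1]$ and does not depend on $x_i$. It is universally measurable, being a supremum of a Borel function over one variable.

Taking $z=x_i$ gives $\hat y_i\ge\mu_i-\rho_i$, and Lemma 3.3(i) gives $\hat y_i\le\mu_i+\rho_i$. Therefore

$$\sum_i\{\varphi(x_i)-\hat y_i\}^2\le\sum_i\{\varphi(x_i)-\mu_i\}^2+2\sum_i\rho_i=\langle w,L\rangle-V+2\sum_i\rho_i .$$

By Lemma 3.3(ii) the right side is at most $\langle w,L\rangle$. Lemma 3.2(i) now gives (i), and Lemma 3.1 gives (ii). □

Offsetting the dependence of the weights on the data by the variance of the mixture is an idea of Leung and Barron (2006), who used it for Gaussian regression. Optimizing over the unknown response also appears in Forster and Warmuth (2002).

**Proof of Theorem 2.2.** The upper bounds follow from (2.2) and $R\le1$. For (iii), note that $\log|\mathcal G_f|\le2\ell\log\hat n$. We prove the lower bounds.

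(i) Let $b$ be the largest integer with $|B_{b-1}|\le\ell$. Then $2\le b\le n+1$ and $v\asymp\ell$. Apply Lemma 3.4 with $\eta=0$, $q=v-1$, $q'=1$ and $k=\lfloor\log_2K\rfloor$. Here $s=q$ and $\tau\le1$, so the cost is at least $c\min(1,kv/\hat n)$.

(ii) Let $e$ be the first unit vector, and put

$$m=\lfloor\ell/2\rfloor,\quad \delta=\frac1{m+1},\quad k=\lfloor\log_2K\rfloor,\quad \beta=\min\Big\{1,\frac k{8\delta|B_{2n}|}\Big\}.$$

Let $\theta\in\mathbb F_2^k$ and let the $\xi_j$ be independent fair bits. Each site is independently a *marker* with probability $\delta$, and is *ordinary* otherwise. A marker has each label $a\in\{1,\dots,k\}$ with probability $\beta/k$, and has label $0$ otherwise. The value $X_j$ records the type and label of $j$, together with:

- the bit $\xi_{j-e}+\xi_j$, if $j$ is ordinary;
- the bit $\xi_{j-e}$, if $j$ is a marker;
- also the bit $\xi_j+\theta_a$, if $j$ is a marker with label $a\ge1$.

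This field belongs to $\mathcal P_1$. Let $\varphi$ be the recorded bit at an ordinary site and $1/2$ at a marker. Put $Y=\xi_{-e}+\xi_0\in\{0,1\}$ and $T=\delta/2+(1-\delta)Y$. The type of the origin is independent of $Y$ and of the observations. Hence $R(\hat r)=\sigma^2+E(T-\hat r)^2$, where $\sigma^2$ does not depend on $\hat r$ or $\theta$.

Let $j^*$ be the first marker among $-e,-2e,\dots$, and let $a$ be its label. Let $\mathcal E_1$ be the event that $a\ge1$, $\|j^*\|\le m$, and one of $e,\dots,me$ is a marker. Since $(1-\delta)^m\le1/2$, we have $P(\mathcal E_1)\ge\beta/4$.

On $\mathcal E_1$, the bit $Y$ is determined by $\theta$ and the values at $\pm e,\dots,\pm me$. Let $g_\theta$ equal $T$ on $\mathcal E_1$ and $1/2$ elsewhere. This rule has order at most $\ell$, and

$$R_\theta(g_\theta)=\sigma^2+\tfrac14(1-\delta)^2\{1-P(\mathcal E_1)\}.$$

Let $\mathcal E_2$ be the event that $a\ge1$ and the label $a$ occurs at another site of $B_{2n}$. Then $P(\mathcal E_2)\le\beta\,|B_{2n}|\,\delta\beta/k\le\beta/8$.

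Now let $\theta$ be uniform. Outside $\mathcal E_2$, flip the bits $\xi_j$ on the segment from $j^*$ to $-e$, and also flip $\theta_a$ if $a\ge1$. This preserves the joint law and the observations, and it flips $Y$. The average risk of any predictor is therefore at least $\sigma^2+\frac14(1-\delta)^2\{1-P(\mathcal E_2)\}$. The cost is at least $\beta/128\ge c\min(1,\ell\log K/\hat n)$.

(iii) Let $b$ be the largest integer with $|B_{b-1}|\le\ell/2$, and put $\ell'=\ell-|B_{b-1}|\ge\ell/2$. Since $|B_n|-\ell\ge\hat n$, there are at least $\hat n^{\ell'}$ ordered $\ell'$-tuples of distinct elements of $B_n\setminus B_{b-1}$. Use the fields of (i) with $k=\lfloor\ell'\log_2\hat n\rfloor$, and assign a different tuple to each $\theta$.

Let $X_j$ also record $j+\zeta$ modulo $2n+1$, where $\zeta$ is a uniform vector independent of everything else. The proof of Lemma 3.4 is unaffected. The values $X_e$ and $X_t$ now determine $t\in B_n$. So a single function $f$ can read $X_{B_{b-1}}$ and the values at $\ell'$ further translations, deduce $\theta$ from those translations, and return $g_\theta$. Thus each $g_\theta$ is represented in $\mathcal G_f$, and the cost is at least $c\min(1,kv/\hat n)$, where $kv\asymp\ell^2\log\hat n$. □

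## 5 Additional lemmas and proofs of Theorems 2.3 and 2.4

The next lemma uses the coding device of Besag (1974), with conditional centering in place of conditional independence.

**Lemma 5.1.** *Let Assumption 1 hold, let $T\subset B_n$, and put $\chi=2|T|+1$. Let $f^*$ and $g$ be $[0,1]$-valued functions of $X_T$ with $f^*=r_\infty$ a.s. Then*

$$E\exp\{2(L_{f^*}-L_g)/\chi\}\le1.$$

**Proof.** The $i$-th term of $L_{f^*}-L_g$ is $\Delta_i=2\varepsilon_id_i-d_i^2$, where $\varepsilon_i=\varphi(X_i)-f_i^*$ and $d_i=g_i-f_i^*$. Given $X_j$, $j\ne i$, the variable $\varepsilon_i$ is centered and lies in an interval of length one. Hoeffding's lemma gives $E(e^{2\Delta_i}\mid X_j,j\ne i)\le1$.

Color $I_n$ greedily with $\chi$ colors so that sites differing by an element of $T$ have different colors. If $i\ne i'$ have the same color, then $\Delta_{i'}$ does not involve $X_i$. Removing one factor at a time shows that $E\prod e^{2\Delta_i}\le1$ for the product over one color. Hölder's inequality completes the proof. □

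**Proof of Theorem 2.3.** For positive integers $D,p,H,u$, the ball of radius $H$ in $C^p([0,1]^D)$ has a $1/u$-net in the supremum norm whose log-cardinality is at most $C(D,p)(Hu)^{D/p}$. See van der Vaart and Wellner (1996, Theorem 2.7.1).

For each nonempty $S\subset B_n$, with $\ell=|S|$ and $D=\ell d$, and each $(p,H,u)$, take such a net $\mathcal N$ and truncate its elements to $[0,1]$. Let $\mathcal G$ be the disjoint union of these nets. Put $J=|B_n|$, $a_m=1/\{m(m+1)\}$ and

$$\pi_g=a_\ell\big\{2^{\ell+p}\,|B_n|^\ell\,H(H+1)\,u(u+1)\,|\mathcal N|\big\}^{-1},\qquad g\in\mathcal N .$$

Then $\sum_h\pi_h/a_{\ell(h)}\le1$. Let $\hat r_n$ be given by Theorem 2.1. By orthogonality, for every $g\in\mathcal G$ with translations $S$,

$$E(\hat r_n-r_\infty)^2\le E(r_S-r_\infty)^2+E(g-r_S)^2+\operatorname{pen}(g)/\hat n. \tag{5.1}$$

(i) Let $p=\lfloor\beta\rfloor+1$ and $b=\hat n^{-1/(2\beta+D)}$. Convolve the regression function with a smooth compactly supported kernel of order $p$ and bandwidth $b$. The result is within $Cb^\beta$ of the regression function and has $C^p$ norm at most $Cb^{\beta-p}$.

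Take $H=\lceil Cb^{\beta-p}\rceil$ and $u=\lceil b^{-\beta}\rceil$. The corresponding net contains a rule $g$ with $E(g-r_S)^2\le Cb^{2\beta}$ and $\operatorname{pen}(g)\le C(b^{-D}+\log\hat n)$. Substitute in (5.1).

(ii) By martingale convergence, $r_{B_m}\to r_\infty$ in $L_2$. Each $r_{B_m}$ is an $L_2$ limit of polynomials in $X_{B_m}$. For fixed $(S,p,H,u)$ the penalty is $O(\log\hat n)$. The claim follows from (5.1).

(iii) We select the first acceptable class in a list, as in Dembo and Peres (1994). For a finite $S\subset Z^N\setminus\{0\}$ and a positive integer $H$, let $\mathcal F(S,H)$ be the compact set of $[0,1]$-valued functions of $x_S$ with $|f(x)-f(x')|\le H\|x-x'\|^{1/H}$. List these classes as $\mathcal F_1,\mathcal F_2,\dots$, with $(S',H)$ before $(S,H)$ whenever $S'\subsetneq S$.

Let $T_u$ be the union of the sets of translations of the first $u$ classes. Let $\mathcal N_u$ be a finite $1/u$-net of the union of these classes, and put $\chi_u=2|T_u|+1$. Let $u_n$ be the largest $u\le n$ such that

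$$T_u\subset B_n\qquad\text{and}\qquad\chi_u(\log|\mathcal N_u|+2\log n)\le\hat n/u .$$

It exists for large $n$ and tends to infinity. Put $\hat L(u)=\min_{f\in\mathcal F_u}L_f(X)$. Call $u\le u_n$ *acceptable* if

$$\hat L(u)\le\min_{u'\le u_n}\hat L(u')+3\hat n/u_n .$$

Let $\hat S_n$ be the set of translations of the first acceptable class.

By the support condition, any continuous representation of $r_\infty$ on finitely many sites agrees everywhere with $f^*$. Hence the first class $\mathcal F_{u^*}$ containing a representation has translations $S^*$.

For each fixed $u$, compactness and the ergodic theorem give $\hat L(u)/\hat n\to\min_{\mathcal F_u}R$ a.s. For $u<u^*$ this limit is strictly larger than for $u^*$. So eventually no $u<u^*$ is acceptable.

By Lemma 5.1 and a union bound, for large $n$,

$$P\Big\{\max_{g\in\mathcal N_{u_n}}(L_{f^*}-L_g)>\frac{\hat n}{2u_n}\Big\}\le n^{-2}.$$

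Replacing a function by the nearest element of the net changes its loss by at most $2\hat n/u_n$. By the Borel-Cantelli lemma, $u^*$ is eventually acceptable. □

We turn to missing values. Denote $P_p(m)=\binom\ell mp^m(1-p)^{\ell-m}$ and

$$h(m)=P_\eta(m)\Big/\int_\eta^1P_p(m)\,dp .$$

**Lemma 5.2.** *Under Assumption 4, consider $K$ rules with translations in a common set $S$ of $\ell$ elements. For every $\Gamma>0$, their cost is at most*

$$\frac{2\Gamma\log K}{\hat n}+\sum_{m:\ h(m)>\Gamma}P_\eta(m).$$

**Proof.** Put $y_i=\eta\varphi(*)+(1-\eta)\varphi(Z_i)$. Differences of risks at site $i$ are unchanged if $\varphi(X_i)$ is replaced by $y_i$. Let $\alpha(m)=h(m)/\Gamma$ if $h(m)\le\Gamma$, and $\alpha(m)=0$ otherwise.

We first describe an auxiliary sequential problem. Let $U_j$, $j\in\mathcal I_n$, be uniform on $[0,1]$, independent of each other and of the signal. Let $Z^p$ be the signal with $*$ at the sites where $U_j\le p$. Let $M_i^p$ be the number of such sites in $i+S$.

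Visit the sites $i\in I_n$ with $U_i>\eta$ in decreasing order of $U_i$. At site $i$, with $p=U_i$, rule $g$ incurs the loss $\alpha(M_i^p)\{y_i-g_i(Z^p)\}^2$. Predict by the average of the $g_i(Z^p)$, with weights proportional to $\exp(-\frac12\times\text{past loss})$, and charge this prediction in the same way.

The function $u\mapsto e^{-\alpha u^2/2}$ is concave on $[-1,1]$ for $0\le\alpha\le1$. So at each step the sum of the weights is multiplied by at most $\exp(-\frac12\times\text{our loss})$. Our total loss thus exceeds that of any rule by at most $2\log K$.

The prediction at $i$ depends only on $p=U_i$ and on the triples $(j,U_j,Z_j)$ with $U_j>p$. Averaging over these $U_j$, which are conditionally uniform on $(p,1]$, gives a function $F_i(p,Z^p)$ which does not involve site $i$. Put

$$\Delta_i(p,m)=E\big[\{y_i-F_i(p,Z^p)\}^2-\{y_i-g_i(Z^p)\}^2\ \big|\ M_i^p=m\big].$$

By Jensen's inequality,

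$$\sum_{i\in I_n}\sum_m\alpha(m)\int_\eta^1P_p(m)\,\Delta_i(p,m)\,dp\le2\log K. \tag{5.2}$$

Now return to the observed field, and suppose that $m$ values are missing in $i+S$. Draw $p\in(\eta,1)$ with density proportional to $P_p(m)$. Delete each observed value outside $i+S$ with probability $(p-\eta)/(1-\eta)$, and apply $F_i(p,\cdot)$.

Given $(m,p)$, the resulting array off site $i$ has the same joint law with the signal as $Z^p$ given $M_i^p=m$. The values of the rules at $i$ are unaffected by the deletions. The excess risk at $i$ is therefore

$$\sum_mh(m)\int_\eta^1P_p(m)\,\Delta_i(p,m)\,dp .$$

Sum over $i$, using (5.2) where $h(m)\le\Gamma$ and $\Delta_i\le1$ elsewhere. Averaging over the auxiliary randomness does not increase the risk. Lemma 3.1 completes the proof. □

In the next lemma $H$ denotes entropy, $\mathrm I$ denotes mutual information, and $X_{-i}$ is the array on $\mathcal I_n\setminus\{i\}$. The sum is a difference of erasure entropies in the sense of Verdú and Weissman (2008). The argument is a version of the covariance formula for influences (Russo (1981)).

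**Lemma 5.3.** *Let $G$ take at most $K$ values, and let $(G,Z)$ have any joint law. Given $(G,Z)$, let $X$ be generated from $Z$ by the noise of Assumption 5. Then*

$$\sum_{i\in I_n}\mathrm I(X_i;G\mid X_{-i})\le(\log K+\sqrt2)\sqrt{\hat n/\eta}.$$

**Proof.** Let the $\varepsilon_j$ be independent Bernoulli variables with mean $\eta$, independent of $(G,Z)$. Draw $X_j$ from $\nu$ if $\varepsilon_j=1$, and from $\{\Pi(Z_j,\cdot)-\eta\nu\}/(1-\eta)$ otherwise.

Let $p(\cdot\mid X)$ be the conditional law of $G$, and put $\psi=-\log p(G\mid X)$. Then $E\psi=H(G\mid X)$. Also $P(\psi>u)\le Ke^{-u}$, so $\|\psi\|_2\le\log K+\sqrt2$.

Given $\varepsilon_i=1$, the pair $(G,X_{-i})$ keeps its law and $X_i$ is independent of it. Since cross-entropy is at least entropy, $E(\psi\mid\varepsilon_i=1)\ge H(G\mid X_{-i})$. Hence

$$\mathrm I(X_i;G\mid X_{-i})=H(G\mid X_{-i})-H(G\mid X)\le E\{\psi\,(\varepsilon_i-\eta)/\eta\}.$$

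Sum over $i$ and apply the Cauchy-Schwarz inequality. □

**Proof of Theorem 2.4.** *Upper bound in (i).* If $\eta\ell<4\log\hat n$, use (2.2). Otherwise put

$$u=(2\eta\ell\log\hat n)^{1/2}\le\eta\ell,\qquad s_0=\{\eta/(\ell\log\hat n)\}^{1/2}\le\eta/2 .$$

Let $0\le s\le s_0$ and $m\ge\eta\ell-u$. The function

$$\log\frac{P_{\eta+s}(m)}{P_\eta(m)}=m\log\Big(1+\frac s\eta\Big)+(\ell-m)\log\Big(1-\frac s{1-\eta}\Big)$$

is nondecreasing in $m$. Evaluate it at $m=\eta\ell-u$ and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. This shows that it is at least $-2us/\eta-3\ell s^2/\eta\ge-6$.

Thus $h(m)\le e^6/s_0$ for these $m$. By Chernoff's bound, the remaining values of $m$ have total probability at most $1/\hat n$. Apply Lemma 5.2 with $\Gamma=e^6/s_0$.

*Lower bound in (i).* Here constants may depend on $\epsilon$. Choose $b$ and $k$ as in the proof of Theorem 2.2(i), and put

$$\rho=\min\Big\{\frac15,\Big(\frac{\epsilon\log\hat n}{6\eta v}\Big)^{1/2}\Big\},\qquad m=\lfloor(1-\rho)\eta v\rfloor .$$

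Use Lemma 3.4 with $q=v-1-m\ge1$ and $q'=1$. Let $P_j$ be the binomial probabilities with parameters $v-1$ and $\eta$, so that $P(s=q)=P_m$.

The ratio $P_j/P_{j-1}=(v-j)\eta/\{j(1-\eta)\}$ decreases in $j$. At the real point $j=(1-\rho)\eta v$ this expression lies between $1/(1-\rho)$ and $(1+\rho)/(1-\rho)$. Consequently

$$P_{j-1}\le(1-\rho)P_j\quad(j\le m),\qquad P_j\le\min(3/2,e^{3\rho})\,P_{j-1}\quad(j>m).$$

It follows that

$$\tau\le2\sum_jP_j\min(1,2^{m-j})\le2P_m(1/\rho+3)\le4P_m/\rho .$$

The mode $\lfloor\eta v\rfloor$ is within $\rho\eta v+1$ of $m$. By Chebyshev's inequality it has probability at least $c(1+\eta v)^{-1/2}$. Since $\rho^2(1+\eta v)\le1+\epsilon\log\hat n\le\hat n^\epsilon$,

$$P_m\ge c\,e^{-3\rho^2\eta v}(1+\eta v)^{-1/2}\ge c\,\rho\,\hat n^{-\epsilon}.$$

Lemma 3.4 now bounds the cost below by

$$c\min\{P_m,\ \rho k/Q\}\ge c\,\rho\min\{\hat n^{-\epsilon},\ \ell\log K/\hat n\}=c\,\rho\,\ell\log K/\hat n .$$

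Since $v\asymp\ell$, this is the required bound.

*Upper bound in (ii).* Consider the following game. One player chooses $[0,1]$-valued functions $\hat y_i(X_{-i})$, $i\in I_n$. The other chooses a finitely supported law for a pair $(G,Z)$, where $G\in\mathcal G$ and $Z$ is a signal on $\mathcal I_n$. The payoff is

$$E\Big[\sum_{i\in I_n}\{\varphi(X_i)-\hat y_i\}^2-L_G(X)\Big].$$

Against a given law, take $\hat y_i=E\{\varphi(X_i)\mid X_{-i}\}$. The prediction of rule $G$ at site $i$ is a function of $(G,X_{-i})$. By Pinsker's inequality, the payoff is therefore at most

$$\sum_iE\big[E\{\varphi(X_i)\mid G,X_{-i}\}-\hat y_i\big]^2\le\frac12\sum_i\mathrm I(X_i;G\mid X_{-i}).$$

By Lemma 5.3 this is at most $\frac12(\log K+\sqrt2)\sqrt{\hat n/\eta}$.

The first player's strategies form a convex, weakly compact subset of a product of $L_2$ spaces built from the dominating measure. The payoff is convex and weakly lower semicontinuous in these strategies, and affine in the law. Under these conditions the minimum and the supremum can be interchanged (Fan (1953)). Hence one strategy satisfies the bound for every signal and every rule. Integrate over the signal and apply Lemma 3.1.

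*Lower bound in (ii).* Use Lemma 3.4 with $b=n$, $k=1$ and $q'=\lfloor\log_2K\rfloor$. These fields satisfy Assumption 5, and $v=\hat n$, $Q=8^N$, $\tau\le1$.

We have $P(s\ge1)\ge1/2$ and, by Chebyshev's inequality, $P(|s-Es|\le2\sqrt{\eta\hat n})\ge3/4$. So an interval of at most $4\sqrt{\eta\hat n}+1$ positive integers carries probability at least $1/4$. Cover it by intervals of length $q'$. For some $q\ge1$,

$$P(q\le s<q+q')\ge c\min\{1,\ q'/\sqrt{\eta\hat n}\},$$

and the result follows. □
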